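# A short convergence proof for a two-step smoothing Levenberg-Marquardt method, and the hypotheses it needs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give short, self-contained proofs of the two convergence theorems of Song and Gao for their two-step smoothing Levenberg-Marquardt method, under the standing assumptions of their paper. If one accumulation point of the iterates solves the complementarity problem, then all of them do, and so all are Clarke stationary. Convergence is quadratic once an iterate comes close to a solution near which an error bound holds and the smoothed Jacobians are Lipschitz uniformly in the smoothing parameter. The rate follows by applying one least-squares comparison twice, with no singular value decomposition. Two counterexamples show that neither the assumption on accumulation points nor the uniformity can be dropped.

**KEYWORDS:** nonlinear complementarity problem, smoothing Levenberg-Marquardt method, two-step iteration, local error bound

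**MSC2020:** 90C33

## INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^{\mathrm T}F(x)=0 .$$
Its solution set $X$ is the zero set of the componentwise minimum $H(x)=\min\{x,F(x)\}$. Smoothing Levenberg-Marquardt (LM) methods take regularized Gauss-Newton steps for smooth approximations of $H$. Yu and Pu [1] studied a method with one linear solve per iteration. Song and Gao [2] added a second solve with the same matrix, following Fan's method for smooth equations [3]. They stated a global theorem, that accumulation points are stationary, and a local theorem, that convergence is quadratic under an error bound.

For smooth equations with residual norm $r$, Yamashita and Fukushima [4] obtained a quadratic rate for the LM parameter $\lambda=r^2$. They compared the LM step with the step to a nearest solution. When $\lambda$ is as large as $r$, this comparison gives only order $3/2$. Fan and Yuan [5] recovered order two by a singular value decomposition (SVD), and the analyses of two-step methods in [2, 3] also rest on the SVD. Other approaches to sharp one-step estimates are in Behling and Fischer [6] and in the survey [7].

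Our observation is that the theorem of [2] needs no sharp one-step estimate. Up to an error $O(r^2)$, the comparison of [4] shows that each of the two solves multiplies the residual by $O(\sqrt r)$. Two solves therefore take $r$ to $O(r^2)$. Counting one gain per solve with a frozen Jacobian is an old idea for Newton's method [8].

The hypotheses need care, because the theorem statements in [2] do not repeat all the assumptions made before them.

* The global theorem follows Assumption 3 of [2], that some accumulation point is a solution. Under that assumption we prove it in a few lines (Theorem 1). The argument in [2] does not invoke the assumption, so the theorem may also be read as unconditional. **Read that way it is false**, even for a smooth strongly monotone $F$ (Example 1).
* The local theorem names only solvability and the error bound. Its proof also uses that the iterates are near the solution, and that the smoothed Jacobians have a Lipschitz constant independent of the smoothing parameter (Assumption 2 of [2]). We prove it under these hypotheses (Theorem 2). **It is false if either is omitted** (Examples 1 and 2).

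We also give a safeguard under which stationarity holds without Assumption 3, at every accumulation point having no index with $x_i=F_i(x)<0$ (Proposition 1). No lemma of [2] is used.

## PRELIMINARIES

Norms are Euclidean. The index $i$ denotes components and $k$ counts iterations. For $\varepsilon>0$ put
$$\varphi_\varepsilon(a,b)=\frac{a+b-\sqrt{\varepsilon^2+(a-b)^2}}2,\qquad H_\varepsilon(x)=\big(\varphi_\varepsilon(x_i,F_i(x))\big)_{i=1}^n .$$
Let $J_\varepsilon$ be the Jacobian of $H_\varepsilon$, and let $\Phi=\frac12\|H\|^2$ and $\Phi_\varepsilon=\frac12\|H_\varepsilon\|^2$. Since $0<\min\{a,b\}-\varphi_\varepsilon(a,b)\le\varepsilon/2$,
$$\|H(x)-H_\varepsilon(x)\|\le\tfrac12\sqrt n\,\varepsilon\qquad\text{for all }x.\tag{1}$$

The function $\Phi$ is locally Lipschitz. Clarke stationarity, $0\in\partial_{\rm Cl}\Phi(x)$, means [9] that
$$\Phi^\circ(x;p):=\limsup_{y\to x,\ t\downarrow0}\frac{\Phi(y+tp)-\Phi(y)}t\ge0\qquad\text{for all }p.$$
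Every minimizer of $\Phi$ is stationary, as one sees by taking $y=x$.

## ALGORITHM AND ITS GLOBAL CONVERGENCE

We recall the method of [2], numbering the iterates from $1$. Write $r_k=\|H(x_k)\|$ and $J_k=J_{\varepsilon_k}(x_k)$.

**Algorithm 1**

**Step 0:** Fix $\eta,\alpha,s,m\in(0,1)$, $\sigma\in(0,1-\alpha/4)$, $\gamma>0$ and a starting point $x_1$. Put $\kappa=\sqrt{2n}$, $\beta_1=r_1$, $\varepsilon_1=(\alpha\beta_1/(2\kappa))^2$ and $k=1$.

**Step 1:** Stop if $V^{\mathrm T}H(x_k)=0$ for a chosen element $V$ of the Clarke Jacobian of $H$ at $x_k$.

**Step 2:** Put $\lambda_k=r_k^{\delta_k}$, where $\delta_k=1/r_k$ if $\Phi(x_k)\ge1$ and $\delta_k=1+1/k$ otherwise.

**Step 3:** Solve $(J_k^{\mathrm T}J_k+\lambda_kI)d_{k_1}=-J_k^{\mathrm T}H_{\varepsilon_k}(x_k)$ and put $y_k=x_k+d_{k_1}$.

**Step 4:** Solve $(J_k^{\mathrm T}J_k+\lambda_kI)d_{k_2}=-J_k^{\mathrm T}H_{\varepsilon_k}(y_k)$ and put $d_k=d_{k_1}+d_{k_2}$.

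**Step 5:** With $\sigma_k=\min\{\sigma,\lambda_k/4\}$, let $t_k$ be the largest $t\in\{1,s,s^2,\dots\}$ such that
$$\Phi_{\varepsilon_k}(x_k+td_k)-\Phi_{\varepsilon_k}(x_k)\le-\sigma_kt\|d_k\|^2.\tag{2}$$
Put $x_{k+1}=x_k+t_kd_k$, and stop if this is a solution.

**Step 6:** If $r_{k+1}\le\max\{\eta\beta_k,\ \|H(x_{k+1})-H_{\varepsilon_k}(x_{k+1})\|/\alpha\}$, put $\beta_{k+1}=r_{k+1}$ and choose
$$0<\varepsilon_{k+1}\le\min\big\{(\alpha\beta_{k+1}/(2\kappa))^2,\ m\varepsilon_k,\ \bar\varepsilon(x_{k+1},\gamma\beta_{k+1})\big\}.$$
Otherwise put $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=m\varepsilon_k$.

**Step 7:** Increase $k$ by one and go to Step 1.

**Remark 1** Here $\bar\varepsilon$ is the positive threshold in [2, Eq. (4)]. Everything below holds for any positive function in its place. We have set the stopping tolerance to zero, since a positive tolerance only truncates the run. As in [2], the theorems concern infinite sequences generated by the algorithm, so $r_k>0$ and Step 5 has succeeded at each iteration. Its success is not automatic, because a two-step direction need not be a descent direction [10].

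We keep the numbering of the assumptions in [2].

**Assumption 1** The set $X$ is nonempty.

**Assumption 2** There are a ball $B$ centred at a solution $\bar x$ and a constant $L$ such that $\|J_\varepsilon(y)-J_\varepsilon(x)\|\le L\|y-x\|$ for all $x,y\in B$ and all small $\varepsilon>0$.

**Assumption 3** Some accumulation point of $\{x_k\}$ belongs to $X$.

The neighbourhood in Assumption 2 is printed in [2] as "$\Omega\subset X$", and we read it as a neighbourhood of a solution. A Lipschitz bound on $H_\varepsilon$ is also assumed there, but we do not need to assume it.

**Theorem 1** *For every sequence generated by Algorithm 1, the residuals $r_k$ converge. Under Assumption 3, every accumulation point $x^*$ solves the NCP, and in particular $0\in\partial_{\rm Cl}\Phi(x^*)$.*

*Proof:* By (2), $\|H_{\varepsilon_k}(x_{k+1})\|\le\|H_{\varepsilon_k}(x_k)\|$, so (1) gives $r_{k+1}\le r_k+\sqrt n\,\varepsilon_k$. Since $\varepsilon_{k+1}\le m\varepsilon_k$, the nonnegative sequence
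$$r_k+\frac{\sqrt n}{1-m}\,\varepsilon_k$$
is nonincreasing. As $\varepsilon_k\to0$, the residuals converge, and their limit equals $\|H(x^*)\|$ at every accumulation point $x^*$. Assumption 3 makes this limit zero. Thus $x^*$ is a solution, and it minimizes $\Phi$. □

**Remark 2** The monotone quantity is a variant of the one in [2, Lemma 2], which is credited there to [1].

## LOCAL CONVERGENCE UNDER LOCAL ERROR BOUND

**Assumption 4** With $\bar x$ and $B$ as in Assumption 2, there is $c>0$ such that $c\operatorname{dist}(x,X)\le\|H(x)\|$ for all $x\in B$.

We first record the sizes of the two parameters.

**Lemma 1** *For every $k$ we have $\varepsilon_k\le r_k^2/\eta^2$. If $r_k\le1$, then $r_k^2\le\lambda_k\le r_k$.*

*Proof:* The inequalities $\varepsilon_k\le\beta_k^2$ and $\eta\beta_k\le r_k$ hold for $k=1$, and both branches of Step 6 preserve them. If $r_k\le1$, then $\delta_k=1+1/k\in[1,2]$. □

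Suppose now that Assumptions 2 and 4 hold. Fix $k$ and drop it from $x_k$, $r_k$, $\varepsilon_k$, $\lambda_k$ and $J_k$. All $O$-estimates below hold when $x$ is close enough to $\bar x$, with constants independent of $k$ and of the run. Since $r\to0$ as $x\to\bar x$, Lemma 1 makes $\varepsilon$ small, and points of the form $x+O(r)$ lie in $B$. For two such points $u$ and $v$,
$$H(v)=H_\varepsilon(u)+J(v-u)+O(r^2).\tag{3}$$
Indeed, $H(v)-H_\varepsilon(v)=O(r^2)$ by (1) and Lemma 1, and $J_\varepsilon=J+O(r)$ on the segment $[u,v]$ by Assumption 2.

**Lemma 2** *Under Assumptions 2 and 4, let $z=x+O(r)$ and let $d$ solve $(J^{\mathrm T}J+\lambda I)d=-J^{\mathrm T}H_\varepsilon(z)$. Then*
$$d=O(r),\qquad \|H(z+d)\|\le c^{-1}\sqrt r\,\|H(z)\|+O(r^2).$$

*Proof:* Let $\bar z$ be a solution nearest to $z$. Then $\|\bar z-z\|\le\|z-x\|+r/c=O(r)$, so (3) gives $H_\varepsilon(z)+J(\bar z-z)=O(r^2)$. The vector $d$ minimizes $p\mapsto\|H_\varepsilon(z)+Jp\|^2+\lambda\|p\|^2$. Comparing it with $p=\bar z-z$ gives
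$$\|H_\varepsilon(z)+Jd\|^2+\lambda\|d\|^2\le\lambda\|\bar z-z\|^2+O(r^4).$$
Since $\lambda\ge r^2$, this yields $d=O(r)$. Since $\lambda\le r$ and $\|\bar z-z\|\le\|H(z)\|/c$, it also yields
$$\|H_\varepsilon(z)+Jd\|\le c^{-1}\sqrt r\,\|H(z)\|+O(r^2).$$
Now apply (3) with $u=z$ and $v=z+d$. □

**Theorem 2** *Let Assumptions 2 and 4 hold at $\bar x\in X$. Then $\bar x$ has a neighbourhood $U$ with the following property. If an iterate of Algorithm 1 lies in $U$, then $t_k=1$ from that iterate on, and $\{x_k\}$ converges to some $x^*\in X$ with*
$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$
*In particular, this holds when $\bar x$ is the accumulation point in Assumption 3.*

*Proof:* Apply Lemma 2 first with $z=x_k$ and then with $z=y_k$. This gives
$$d_{k_1},\,d_{k_2}=O(r),\qquad \|H(y_k)\|=O(r^{3/2}),\qquad \|H(x_k+d_k)\|=O(r^2).$$
For $t=1$, the left side of (2) is therefore $-r^2/2+O(r^3)$, by (1) and Lemma 1. The right side is $O(r^3)$, since $\sigma_k\le r/4$. So the unit step is accepted for small $r$.

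Hence there are $\rho,C>0$ such that $\|x_k-\bar x\|\le\rho$ implies
$$t_k=1,\qquad\|x_{k+1}-x_k\|\le Cr_k,\qquad r_{k+1}\le Cr_k^2\le r_k/2.\tag{4}$$
Put $U=\{z:\|z-\bar x\|+2C\|H(z)\|<\rho\}$. By (4), $x_k\in U$ implies $x_{k+1}\in U$. Summing the steps shows that the iterates converge to a zero $x^*$ of $H$, with $\|x_k-x^*\|\le2Cr_k$. If $\ell$ is a Lipschitz constant of $H$ on the closed ball of radius $\rho$ about $\bar x$, then
$$\|x_{k+1}-x^*\|\le2Cr_{k+1}\le2C^2r_k^2\le2C^2\ell^2\|x_k-x^*\|^2.\qquad\square$$

**Remark 3** This completes the proofs of both theorems. They use no SVD, rank splitting, semismoothness or Jacobian consistency. The solution need not be isolated, and $J_k$ may be singular.

## COUNTEREXAMPLES AND A SAFEGUARD

We use two more facts about the smoothing. First, $\varphi_\varepsilon(a,b)$ is the smaller root $h$ of a quadratic, so it is characterized by
$$(a-h)(b-h)=\varepsilon^2/4,\qquad h<a.\tag{5}$$
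Second, with $\xi=x_i-F_i(x)$, row $i$ of $J_\varepsilon(x)$ is
$$\theta(\xi)e_i^{\mathrm T}+\theta(-\xi)\nabla F_i(x)^{\mathrm T},\qquad\theta(\xi)=\frac12\Big(1-\frac{\xi}{\sqrt{\varepsilon^2+\xi^2}}\Big).\tag{6}$$
The two weights are positive and sum to one. For $\xi\ne0$ we have $\theta(|\xi|)\le\varepsilon^2/(4\xi^2)$ and $|\theta'(\xi)|\le1/(2|\xi|)$. In particular, Assumption 2 holds if $F'$ is Lipschitz near $\bar x$ and $\bar x_i\ne F_i(\bar x)$ for all $i$.

Both examples work for every admissible choice of the parameters.

**Example 1 (Assumption 3 cannot be dropped)** Let $n=1$. Take a smooth $F$ with $F'\ge1$ on $\mathbb R$ and
$$F(y)=2y-4+\frac{(2y-2)(2y-3)}{4-y}\ \text{ on }\big[\tfrac32,\tfrac74\big],\qquad F(y)=y-1\ \text{ on }\big[\tfrac{15}8,\infty\big).$$
Such an $F$ exists. The first expression has derivative greater than $2$ on its interval, and $F(y)-y$ has to rise from $-23/12$ at $7/4$ to $-1$ at $15/8$.

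Since $F(y)-y$ is nondecreasing, $F(y)\le y-1$ everywhere, and so $H=F$. The unique solution $\bar x$ lies in $(7/4,15/8)$, and $|H(y)|\ge|y-\bar x|$ for all $y$. Thus Assumptions 1, 2 and 4 hold.

Start at $2$, so that $\varepsilon_k<1$ for all $k$, and suppose $x_k=2$. Then $r_k=\lambda_k=1$, and $J_k=1$ by (6). Put $h=\varphi_{\varepsilon_k}(2,1)\in(1/2,1)$. Step 3 gives $d_{k_1}=-h/2$ and $y_k=2-h/2\in(3/2,7/4)$. Substituting $h=4-2y_k$ in the formula for $F$ gives
$$(y_k+h)(F(y_k)+h)=(2y_k-2)(2y_k-3)=(2-h)(1-h)=\varepsilon_k^2/4 .$$
By (5), $H_{\varepsilon_k}(y_k)=-h$. Hence $d_{k_2}=h/2$ and $d_k=0$, and (2) holds with $t=1$.

So $x_k=2$ for all $k$, although $\Phi$ is smooth and $\Phi'(2)=1$. The stopping test is never met, and the limit is neither a solution nor stationary. The argument in [2] breaks where it takes $J_k[H_{\varepsilon_k}(x_k)+H_{\varepsilon_k}(y_k)]$ to have a nonzero limit.

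**Example 2 (the constant in Assumption 2 must be uniform)** Let $n=2$, write $x=(u,v)$, and put
$$\ell_1(x)=u,\qquad\ell_2(x)=\tfrac15\big(-4u+3(v-1)\big),\qquad F=(\ell_2,0),\qquad\bar x=(0,1).$$
The gradients $n_1,n_2$ of $\ell_1,\ell_2$ are unit vectors with $n_1^{\mathrm T}n_2=-4/5$. The pair $(\ell_1,\ell_2)$ gives affine coordinates centred at $\bar x$, and near $\bar x$ we have $H=(\min\{\ell_1,\ell_2\},0)$.

Set the smaller coordinate to zero and replace the other by its positive part. This produces a solution and changes each coordinate by at most $\|H(x)\|$. So the error bound holds at $\bar x$. Each $J_\varepsilon$ is Lipschitz, with a constant depending on $\varepsilon$.

Suppose that, for $\{i,j\}=\{1,2\}$ and a small $a>0$,
$$\ell_i(x_k)=-a,\qquad\ell_j(x_k)=b,\qquad\tfrac12\le b/a\le\tfrac35.\tag{7}$$
Then $r_k=a$, and the stopping test fails because $V^{\mathrm T}H(x_k)=-an_i$. Lemma 1 gives $\varepsilon_k=O(a^2)$ and $a^2\le\lambda_k\le a$. By (6), the rows of $J_k$, written as columns, are $p=n_i+O(a^2)$ and $q=O(a^4)$.

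For $w=(w_1,w_2)=O(a)$, let $d$ solve $(J_k^{\mathrm T}J_k+\lambda_kI)d=-J_k^{\mathrm T}w$, and put $\hat d=-w_1p/(\|p\|^2+\lambda_k)$. Then
$$(J_k^{\mathrm T}J_k+\lambda_kI)(d-\hat d)=-(w_2+q^{\mathrm T}\hat d)\,q=O(a^5).$$
Hence $d=\hat d+O(a^3)=-w_1n_i+O(a^2)$.

Put $\omega=4a/5-b\in[a/5,\,3a/10]$. Applying the last formula to Steps 3 and 4, we obtain, with errors $O(a^2)$,
$$d_{k_1}\approx an_i,\qquad(\ell_i,\ell_j)(y_k)\approx(0,-\omega),$$
$$d_{k_2}\approx\omega n_i,\qquad(\ell_i,\ell_j)(x_k+d_k)\approx\big(\omega,-\tfrac95\omega\big).$$
Since $1/2<5/9<3/5$, the point $x_k+d_k$ again satisfies (7), with $i$ and $j$ exchanged. Its residual is $\frac95\omega+O(a^2)\in[a/3,\,3a/5]$. For $t=1$, the left side of (2) is at most $-\frac8{25}a^2+O(a^3)$ and the right side is $O(a^3)$. So the unit step is accepted.

By induction, every start satisfying (7) with $a$ small enough gives $x_k\to\bar x$ and
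$$r_k/3\le r_{k+1}\le3r_k/5\qquad\text{for all }k.$$
By (7), $\|x_k-\bar x\|$ is comparable to $r_k$. The convergence is therefore only linear, although $F$ is affine and Assumptions 1, 3 and the error bound hold. The zigzag is the familiar one of alternating projections.

The stalling in Example 1 can be removed by a standard device, used for instance in [4]: keep the fast step only when it contracts the residual.

**Proposition 1** *Modify Step 5 as follows. If $\|H(x_k+d_k)\|\le\eta r_k$ and (2) holds with $t=1$, put $x_{k+1}=x_k+d_k$. Otherwise perform Step 5 with $d_{k_1}$ in place of $d_k$. Then the line search always terminates, and Theorems 1 and 2 remain valid. Moreover, without Assumptions 1–4, an accumulation point $x^*$ satisfies $0\in\partial_{\rm Cl}\Phi(x^*)$ provided that no index $i$ has $x_i^*=F_i(x^*)<0$.*

*Proof:* The line search terminates because $\nabla\Phi_{\varepsilon_k}(x_k)^{\mathrm T}d_{k_1}\le-\lambda_k\|d_{k_1}\|^2$ and $\sigma_k\le\lambda_k/4$. The proofs of both theorems still apply, once $\rho$ is reduced so that $Cr_k\le\eta$ in (4). In particular, $r_k$ tends to a limit $r_*$.

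If $r_*=0$, then $x^*$ minimizes $\Phi$. Suppose $r_*>0$. Then the first alternative occurs only finitely often. Pass to a subsequence along which $x_k\to x^*$, $J_k\to V$ and $\lambda_k\to\lambda>0$. Along it $d_{k_1}\to d$, where
$$(V^{\mathrm T}V+\lambda I)d=-g,\qquad g=V^{\mathrm T}H(x^*).$$

Fix a direction $p$. If $x_i^*\ne F_i(x^*)$, then (6) gives $H_i'(x^*;p)=(Vp)_i$. Otherwise it gives
$$H_i'(x^*;p)=\min\{p_i,\nabla F_i(x^*)^{\mathrm T}p\}\le(Vp)_i,$$
and $H_i(x^*)\ge0$ by hypothesis. Multiplying by $H_i(x^*)$ and summing gives
$$\Phi'(x^*;p)\le g^{\mathrm T}p\qquad\text{for all }p.\tag{8}$$

Suppose $d\ne0$. Then $\Phi'(x^*;d)\le-\lambda\|d\|^2$, so some power $t$ of $s$ satisfies
$$\Phi(x^*+td)-\Phi(x^*)<-\tfrac14\lambda t\|d\|^2.$$
By (1) and continuity, this $t$ passes the line search for all large $k$ in the subsequence. Thus $t_k\ge t$, and $\Phi_{\varepsilon_k}(x_k)-\Phi_{\varepsilon_k}(x_{k+1})$ is bounded away from zero along the subsequence. This is impossible, since both terms tend to $r_*^2/2$.

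Hence $d=0$ and $g=0$. Taking $y=x^*-tp$ in the definition of $\Phi^\circ$ and using (8), we get $\Phi^\circ(x^*;p)\ge-\Phi'(x^*;-p)\ge0$ for all $p$. □

## CONCLUSION

Under the standing assumptions of [2], the global theorem follows from one monotone sequence, and the quadratic rate follows from one comparison used twice. The global theorem fails without the assumption that some accumulation point is a solution. The quadratic rate fails without a Lipschitz constant that is uniform in the smoothing parameter. For the safeguarded method, we make no claim about accumulation points having an index with $x_i=F_i(x)<0$.
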